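# General Coded Computing: How Smooth Can the Encoder Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In general coded computing, a master node threads a curve through $K$ inputs, and the error guarantee against adversarial servers grows with the second-order Sobolev norm of that curve. This paper asks how large the norm must be for the worst batch in $[0,1]^d$, when the order of the inputs and the encoder design points may both be chosen freely.

We determine the exponent for every $d\ge2$ and $1<p\le\infty$. The least achievable $L^p$ norm of the second derivative is $K^{2\theta+o(1)}$, where $\theta$ is given by a finite recursion. In the plane, $\theta=6271/8775$ for $p=2$ and $\theta=382/531$ for $p=\infty$. Design points fixed in advance force the strictly larger exponent $1-\frac1{2d}$. The case $p=\infty$ also determines the worst-case exponent of the traveling salesperson problem for a double integrator, for which the known planar bounds were $2/3$ and $3/4$.

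## I. Introduction

Coded computing protects a distributed computation by giving the servers redundant combinations of the inputs. Algebraic schemes do this for polynomials [1]. General coded computing covers arbitrary smooth functions by using splines in place of polynomial curves [2]. Moradi, Akbarinodehi, and Maddah-Ali [3], [4] showed that this approach also withstands adversaries: if $\gamma$ of the $N$ servers are corrupted, the average squared error is $\mathcal O((\gamma/N)^{6/5})$.

The constant in this rate contains the Sobolev norm of an encoder that interpolates the batch, and so it grows with the batch size $K$. The master node can reduce it by choosing the order in which the curve meets the inputs and the parameter values at which it does so. Moradi and Maddah-Ali [5] use the first freedom. They order the inputs along a short Hamiltonian path on a fixed grid and bound the bending energy in terms of the path length.

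In this paper, we allow both freedoms and find the exact worst-case exponent. The hardest batches that we construct consist of tight clusters placed on a random fractal whose dimension changes with the scale. The matching encoder changes its speed according to the local density of the inputs.

The closest earlier work is in vehicle routing. Savla, Bullo, and Frazzoli [6] studied the time that a vehicle with bounded speed and acceleration needs to visit $K$ points of the unit cube. They proved the upper bound $\mathcal O(K^{1-1/(2d)})$ by stopping at every point. For $d=2,3$, they showed that uniformly random points require time $\Theta(K^{1-1/(2d-1)})$. We show that the worst case lies strictly between these two. This contrasts with the control systems covered by Adler, Gal, and Karaman [7], where adversarial and random targets have the same exponent. Smooth curves through random points are also studied in [8].

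Our proofs borrow four tools. The sweeps adapt the bead tilings of [6], and their direction is chosen by Kaufman's averaging argument [9]. The tube estimate for the random fractal follows the martingale method of Shmerkin and Suomala [10]. Subdivision into pieces of equal energy goes back to Birman and Solomyak [11].

Section II formulates the problem, and Section III describes the scheme. Section IV states the results, and Section V evaluates the exponent. Section VI outlines the proofs, which are given in full in the appendices.

**Notations:** We fix $d\ge2$ and $1<p\le\infty$, and write $q=d-1$, $\Omega=[0,1]$, and $1/\infty=0$. The symbol $|\cdot|$ denotes Euclidean norm, cardinality, or Lebesgue measure. Logarithms are in base two. Positive constants $c,C$, and those implicit in $\asymp$ and $\mathcal O$, depend only on $(d,p)$. A *dyadic* number is a power of two, and an *$\ell$-cube* is a half-open cube of the standard dyadic grid of side $\ell$. A *$w$-tube* is the set of points within distance $w$ of a line.

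## II. Problem Formulation

A *batch* $X=\{\mathbf x_1,\dots,\mathbf x_K\}$ consists of $K$ distinct points of $[0,1]^d$. Let $\mathcal F$ be the class of $C^2$ functions $f:\mathbb R^d\to[-1,1]$ with $|\nabla f|\le1$ and $\|D^2f\|_{\rm op}\le1$. We use the framework of [3].

1. **Encoding:** The master node chooses $\mathbf u_e:\Omega\to\mathbb R^d$ and design points $\alpha_k\in\Omega$ with $\mathbf u_e(\alpha_k)\approx\mathbf x_k$. Worker $n$ receives $\mathbf u_e(\beta_n)$, where $\beta_n=n/N$.
2. **Computing:** An honest worker returns $\bar y_n=f(\mathbf u_e(\beta_n))$. Up to $\gamma\ge1$ workers return arbitrary values in $[-1,1]$.
3. **Decoding:** The master node fits a function $u_d$ to the results and outputs $u_d(\alpha_k)$.

The error is
$$
\mathcal R=\sup_{\text{attacks}}\frac1K\sum_{k=1}^K\big(u_d(\alpha_k)-f(\mathbf x_k)\big)^2 .
$$

In [3], the $\alpha_k$ are predefined. Only the master node uses them, so we let them depend on the batch. We study
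$$
E_{d,p}(K)=\sup_{|X|=K}\ \inf\Big\{\|\mathbf u''\|_{L^p(\Omega)}:\ \mathbf u\in W^{2,p}(\Omega;\mathbb R^d),\ X\subset\mathbf u(\Omega)\Big\}.
$$
Three questions arise. (i) How fast does $E_{d,p}(K)$ grow? (ii) Can predefined design points attain this growth? (iii) What is the best dependence on $K$ in the guarantee of [3]?

## III. Proposed Scheme

### A. Decoder Design

We keep the smoothing spline decoder
$$
u_d=\operatorname*{argmin}_{u\in W^{2,2}(\Omega)}\ \frac1N\sum_{n=1}^N(u(\beta_n)-\bar y_n)^2+\lambda\|u''\|_2^2 .
$$
For $(4/N)^4\le\lambda\le1$, it satisfies $\mathcal R\le C\,\mathcal U$, where
$$
\mathcal U=\frac{\gamma^2}{N^2}\lambda^{-1/2}+\lambda^{3/4}\|(f\circ\mathbf u_e)''\|_2^2+\frac1K\sum_{k=1}^K|\mathbf u_e(\alpha_k)-\mathbf x_k|^2 .\tag{1}
$$
This is a simplified form of [3, Theorem 2], which is stated for $d=1$. Appendix E includes a short proof.

### B. Encoder Design

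We view the encoder as a trajectory. A path $\mathbf u\in W^{2,p}([0,T];\mathbb R^d)$ is *admissible* if $\|\mathbf u''\|_{L^p(0,T)}\le T^{1/p}$. It is a *trip* if it also starts and ends at rest.

Trips can be concatenated, and a straight trip of length $\ell$ can be made in time $2\sqrt\ell$. Dilating space by $H$ and time by $\sqrt H$ preserves admissibility. A trip of duration $T$ through the batch gives the encoder $\mathbf u_e(t)=\mathbf u(Tt)$, with $\|\mathbf u_e''\|_p\le T^2$.

The design is governed by the recursion
$$
(r_0,s_0)=(d,0),\qquad r_{j+1}=2r_j+\sigma s_j,\qquad s_{j+1}=s_j+r_{j+1},\qquad \sigma=\frac1{q(2-1/p)} .\tag{2}
$$
Let $s(r)$, $r\ge1$, be the piecewise affine function through $(1,-2q)$ and the points $(r_j,s_j)$. For $Z\ge2$, define the *profile* $b=b_Z$ on $[Z^2,\infty)$ by
$$
b(Z^{2r})=Z^{s(r)} .
$$

The trip is built in rounds. At the start of a round, the unvisited inputs are dilated to a set $X\subset[0,H)^d$, where $H\ge4$ is dyadic and $|X|\ge\sqrt H$. Appendix C specifies $H$.

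1. **Backbone:** An $\ell$-cube in $[0,H)^d$ with $\ell\ge4$ is *rich* if it contains at least $\sqrt\ell$ points of $X$ and either equals $[0,H)^d$ or has a rich parent. Traverse the tree of rich cubes depth first, stopping at their centers. Visit the points in rich $4$-cubes one at a time.
2. **Grouping:** Every other point lies in a largest cube that is not rich. Put the point in the group $X_Z$, where $Z^2$ is the side of that cube.
3. **Sweeping:** For each $Z$, take the dyadic $L\in(Z^{4d},H]$ in increasing order. While an $L$-cube contains more than $ZL^qb_Z(L)$ remaining points of $X_Z$, sweep it along parallel lines at speed of order $\sqrt L$, collecting points by small detours (Lemma 4).

## IV. Theoretical Guarantees

With $\mu_j=(1+s_j)/r_j$, define
$$
\frac1\kappa=2(d-1)+\max_{j\ge0}\mu_j,\qquad \theta=\theta(d,p)=1-\kappa .\tag{3}
$$
Lemma 1 shows that the maximum is attained and that
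$$
1-\frac1{2d-1}<\theta<1-\frac1{2d}.
$$

We begin with the lower bound, which also applies to encoders that interpolate only approximately.

**Theorem 1** (Impossibility Result). *For every sufficiently large $K$, there is a batch such that every $\mathbf u_e\in W^{2,p}(\Omega;\mathbb R^d)$ passing within $K^{-C}$ of all its points satisfies*
$$
\|\mathbf u_e''\|_p\ge K^{2\theta}\exp\big(-C(\log\log K)^2\big).
$$

The proposed encoder attains this exponent. Put $T_K=K^\theta(\log K)^2$.

**Theorem 2** (Achievability). *Every batch of $K\ge2$ points has an interpolating encoder with*
$$
\|\mathbf u_e\|_\infty\le C,\qquad\|\mathbf u_e'\|_\infty\le CT_K,\qquad\|\mathbf u_e''\|_p\le CT_K^2 .
$$
*Consequently, $E_{d,p}(K)=K^{2\theta+o(1)}$.*

Reordering the inputs alone cannot achieve this, even on a typical batch.

**Theorem 3** (Predefined Design Points). *Fix any $\alpha_1<\dots<\alpha_K$ in $\Omega$, and draw the inputs independently and uniformly from $[0,1]^d$. With probability $1-o(1)$, every encoder that interpolates the inputs at these design points, in any order, satisfies $\|\mathbf u_e''\|_p\ge cK^{2-1/d}$.*

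We can now make the batch size explicit in the rate of [3].

**Corollary 1** (Convergence Rate). *Let $p=2$.*

*(i) Suppose $N/\gamma\ge11\,T_K^{4/3}$, and take $\lambda=(\gamma/N)^{8/5}T_K^{-16/5}$. For every batch and every $f\in\mathcal F$, the proposed scheme satisfies*
$$
\mathcal R\le C\,\mathcal U\le K^{8\theta/5+o(1)}(\gamma/N)^{6/5}.
$$

*(ii) Suppose $N/\gamma\ge K^{C}$ for a sufficiently large $C$. On the batch of Theorem 1, every choice of design points, encoder, and $\lambda$ satisfies*
$$
\sup_{f\in\mathcal F}\mathcal U\ge K^{8\theta/5-o(1)}(\gamma/N)^{6/5}.
$$

**Remark 1** (Optimality). Part (ii) shows that the proposed encoder is optimal for the guarantee (1), from which [3] derives its encoder. It is not a lower bound on $\mathcal R$ itself.

Finally, we close the gap between the exponents in [6].

**Corollary 2** (Double Integrator). *Fix positive bounds on speed and acceleration. The worst-case duration of the fastest closed tour through $K$ points of $[0,1]^d$ is $K^{\theta(d,\infty)+o(1)}$. In the plane, it is $K^{382/531+o(1)}$.*

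## V. Numerical Values

By Lemma 1, the search for the maximum in (3) can stop at the first decrease. For $d=2$, the values $\mu_j$ are as follows.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $p=2$ | 1/2 | 5/4 | 47/32 | 421/280 | **3767/2504** | 33805/22504 |
| $p=\infty$ | 1/2 | 5/4 | 3/2 | 14/9 | **233/149** | 1293/827 |

The resulting exponents compare with those of [6] as follows.

| $d$ | Random points | $\theta(d,2)$ | $\theta(d,\infty)$ | Stopping at every point |
|---|---|---|---|---|
| 2 | 0.6667 | $6271/8775\approx0.7146$ | $382/531\approx0.7194$ | 0.7500 |
| 3 | 0.8000 | 0.8229 | 0.8246 | 0.8333 |

Replacing $\max_j\mu_j$ by $\lim_j\mu_j$ would give the simpler planar values $5/7$ and $(7-\sqrt{17})/4$. Both are slightly smaller than the true exponents.

## VI. Proof Sketch

Choose units in which the goal is to collect one input per unit of time. Suppose that the inputs form tight clusters of $Z$ points at spacing $Z^2$. Stopping at each cluster then meets the goal exactly.

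Suppose also that an occupied $\ell$-cube contains $\ell^qb(\ell)$ clusters. A typical line through an $L$-cube meets about $b(L)/b(\delta)$ occupied $\delta$-cubes. At speed $\sqrt L$, each of them is crossed in time $\delta/\sqrt L$, during which one unit of energy buys a detour of size $w=(\delta/\sqrt L)^{2-1/p}$. About $b(\delta)w^q$ clusters are within reach of this detour. Sweeping therefore meets the goal exactly when
$$
b(\delta)w^q=1,\qquad b(L)/b(\delta)=\sqrt L .\tag{4}
$$
In logarithmic coordinates, these two equations are the recursion (2).

For Theorem 2, we show that a cube containing more inputs than the profile allows can be swept efficiently. Few inputs remain once no such cube is left. For Theorem 1, we construct a random set that follows the profile at every scale, so that no speed is substantially better than any other. The maximum in (3) selects the worst cluster size $Z$.

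## Appendix A. Preliminaries: The Profile

**Lemma 1.** *The maximum in (3) is attained at some $j_*\ge1$, exceeds $\lim_j\mu_j$, and lies in $(1,2)$. If $\mu_{j+1}\le\mu_j$, the sequence decreases from then on. Moreover, for every $Z\ge2$:*

*(a) $b(\ell)=\ell Z^{-2d}$ for $Z^2\le\ell\le Z^{4d}$. For all $\ell'\ge\ell\ge Z^2$, we have $\sqrt{\ell'/\ell}\le b(\ell')/b(\ell)\le\ell'/\ell$.*

*(b) $Z\ell^qb(\ell)\le\ell^{1/(2\kappa)}$, with equality at $\ell=Z^{2r_{j_*}}$.*

*(c) For every $L\ge Z^{4d}$, there is $\delta\in[Z^{2d},\sqrt L]$ such that (4) holds with $w=(\delta/\sqrt L)^{2-1/p}\le1$.*

*Proof.* The ratios $t_j=s_j/r_j$ satisfy $t_{j+1}=1+t_j/(2+\sigma t_j)$. This map is increasing and preserves $[0,2]$, and $t_1>t_0$. Hence $t_j$ increases strictly to a fixed point $t_\infty$. The slope of $s$ on $[r_j,r_{j+1}]$ is
$$
m_j=\frac{r_{j+1}}{r_{j+1}-r_j}=1+\frac1{1+\sigma t_j}\in(1,2],
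$$
which decreases strictly with $j$.

Each $\mu_{j+1}$ is a convex combination of $\mu_j$ and $m_j$ with positive weights. Thus $\mu_j<2$ for all $j$. Also, $\mu_{j+1}\le\mu_j$ implies $m_{j+1}<m_j\le\mu_{j+1}$, and hence $\mu_{j+2}<\mu_{j+1}$.

The linear map in (2) has determinant $2$, and $(1,t_\infty)$ is an eigenvector with eigenvalue $2+\sigma t_\infty>2$. The other eigenvalue lies in $(0,1)$, so $s_j-t_\infty r_j\to0$. It follows that $\mu_j\to t_\infty$ and that $\mu_j>t_\infty$ for large $j$. The maximum therefore exists and exceeds $t_\infty$. Since $\mu_0<1<\mu_1$, the initial claims follow.

Part (a) holds because $s(r)=2r-2d$ on $[1,2d]$ and all slopes lie in $[1,2]$. Part (b) is the inequality $1+2qr+s(r)\le r/\kappa$, which holds at the vertices and hence between them.

For (c), the linear map in (2) sends the graph of $s$ over $[d,\infty)$ onto its graph over $[2d,\infty)$. Writing $L=Z^{2r'}$, we obtain $r\ge d$ with
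$$
r'=2r+\sigma s(r),\qquad s(r')=s(r)+r' .
$$
Take $\delta=Z^{2r}$. Since $s(r)\ge0$, we have $\delta\le\sqrt L$. Moreover $w=Z^{-s(r)/q}$, and (4) follows. ∎

We also use Taylor's formula in the following form. On an interval $J$, a path $\mathbf u$ differs from an affine function by at most
$$
|J|^{2-1/p}\,\|\mathbf u''\|_{L^p(J)}.\tag{5}
$$

## Appendix B. Proof of Theorem 1

Let $Z$ be a large dyadic number. Let $H$ be the largest dyadic number not exceeding $Z^{2r_{j_*}}$, so that $H\ge Z^{4d}$. Put $\eta=b(H)^{-1/q}\le1$. We write $A\lessapprox B$ for $A\le\exp(C(\log\log Z)^2)B$.

For dyadic $\ell\in[Z^2,H]$, let $n(\ell)$ be the largest dyadic number not exceeding $\ell^qb(\ell)$. By Lemma 1(a),
$$
n(Z^2)=1,\qquad n(2\ell)/n(\ell)\in\{2^{d-1},2^d\}.
$$

Select $[0,H)^d$. In each selected $2\ell$-cube with $\ell\ge Z^2$, independently select a uniformly random set of $n(2\ell)/n(\ell)$ children. Finally, choose an independent uniform point, called a *site*, in each selected $Z^2$-cube. Every selected $\ell$-cube contains exactly $n(\ell)$ sites.

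**Lemma 2.** *With positive probability, for every dyadic $\ell\in[Z^2,H]$, every $\ell$-cube $Q$, every $w>0$, and every $w$-tube $U$, the number of sites in $Q\cap U$ is at most*
$$
C(\log Z)\big(1+b(\ell)w^q\big).
$$

*Proof.* Fix $Q$ and $U$, and condition on $Q$ being selected. For dyadic $h\in[Z^2,\ell]$, put
$$
M_h=\frac{n(h)}{h^d}\sum_{Q'}|Q'\cap U|,
$$
where the sum is over the selected $h$-cubes in $Q$. Let $M_*$ be the number of sites in $Q\cap U$. Then $M_\ell,M_{\ell/2},\dots,M_{Z^2},M_*$ is a martingale.

Given the selected $h$-cubes, the next term is a sum of independent nonnegative variables, one for each cube. Since $|Q'\cap U|\le Chw^q$, each variable is at most $a_h$, where $a_h=Cb(h)w^q$ for $h>Z^2$ and $a_{Z^2}=1$. By Lemma 1(a), both $\sum_h a_h$ and $M_\ell$ are at most $\Gamma=C(1+b(\ell)w^q)$.

If $0\le\xi\le a$ and $0\le t\le1/a$, then
$$
\mathbb Ee^{t\xi}\le\exp\big(t(1+ta)\mathbb E\xi\big).
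$$
Apply this conditionally at each level, working backward from $M_*$ with $t=1/(4\Gamma)$. By induction, the parameter stays below $1/(2\Gamma)$, because its total growth factor is at most $\exp(\sum_h a_h/(2\Gamma))<2$. Hence $\mathbb Ee^{M_*/(4\Gamma)}\le e$, and for every $A>0$,
$$
\Pr\big(M_*>4A\Gamma\log Z\big)\le eZ^{-A}.
$$

It remains to take a union bound. The lemma is trivial for $w\ge\ell$, and a radius smaller than $\eta$ may be increased to $\eta$. In the remaining range, round the radius, a point of the axis, and its direction to grids of polynomial size. This places $U\cap[0,H)^d$ in a tube of radius at most $4w$ from a fixed family of $Z^{\mathcal O(1)}$ tubes. There are $Z^{\mathcal O(1)}$ cubes, so a large constant $A$ suffices. ∎

Fix such an outcome. A *pass at speed $V$* is a path $\mathbf u$ on an interval $I$ such that, for some vector $\mathbf a$ with $|\mathbf a|=V$,
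$$
|I|\le V,\qquad|\mathbf u'-\mathbf a|\le V/2\ \text{ on }I,\qquad\|\mathbf u''\|_{L^p(I)}\le V^{1/p}.
$$
A pass advances in the direction $\mathbf a$ at speed at least $V/2$. Thus all its visits to a set of diameter $\Delta$ occur within one time interval of length at most $2\Delta/V$.

**Lemma 3.** *A pass at speed $V\ge Z$ comes within distance $\eta$ of $\lessapprox\min\{V,\sqrt H\}$ sites.*

*Proof.* Suppose first that $V>\sqrt H$. The relevant times lie in an interval of length at most $CH/V$. Slow this part down by the factor $V/\sqrt H$. Its duration becomes at most $C\sqrt H$, and the $L^p$ norm of its acceleration becomes at most
$$
V^{1/p}(\sqrt H/V)^{2-1/p}\le(\sqrt H)^{1/p}.
$$
It therefore splits into $\mathcal O(1)$ passes at speed $\sqrt H$. So we may assume that $L:=V^2\in[Z^2,H]$.

Let $S$ be the set of sites within $\eta$ of the pass, and assume that it is nonempty. For dyadic $\delta\in[Z^2,L]$, let $P(\delta)$ be the number of $\delta$-cubes that meet $S$.

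*Step 1: Covering by tubes.* We claim that, for any $P\ge P(\delta)$, the set $S$ is covered by at most $CP$ sets $Q\cap U$. Here $Q$ is a $\delta$-cube and $U$ is a tube of radius $Cw(\delta,P)+\eta$, where
$$
w(\delta,P)=(\delta/V)^{2-1/p}(V/P)^{1/p}.
$$

For each $Q$ meeting $S$, let $I_Q$ be the smallest interval containing the times at which the pass is within $\eta$ of $Q$. Then $|I_Q|\le C\delta/V$. Throughout $I_Q$, the pass is within $C\delta$ of $Q$, so these intervals have bounded overlap.

If $p<\infty$, cut each $I_Q$ into as few intervals as possible with $\int|\mathbf u''|^p\le V/P$ on each. By bounded overlap, this gives at most $CP$ intervals in total. If $p=\infty$, no cutting is needed. Applying (5) on each interval proves the claim.

*Step 2: Counting cubes.* Since $P\ge1$, we have $w(\delta,P)\le\delta(\delta/L)^{1-1/p}$. Let $\delta'$ be dyadic with
$$
\max\Big\{Z^2,\ \tfrac14\delta(\delta/L)^{1-1/p}\Big\}\le\delta'\le\delta .
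$$
By Step 1, every $\delta'$-cube meeting $S$ lies in one of at most $CP(\delta)$ sets $Q\cap U$, where now $U$ has radius $C\delta'$. Each such $\delta'$-cube contains at least $\frac12\delta'^{\,q}b(\delta')$ sites, and $\delta'^{\,q}b(\delta')\ge1$. Lemma 2 gives
$$
P(\delta')\,b(\delta')\le C(\log Z)\,P(\delta)\,b(\delta).
$$

The pass has length at most $3L/2$, so $P(\delta)\le C$ for the largest dyadic $\delta\le L$. Until the target scale is reached, we can choose
$$
\log(L/\delta')\ge1+(2-1/p)\log(L/\delta).
$$
As $p>1$, any target is reached in $\mathcal O(\log\log Z)$ steps. Therefore
$$
P(\delta)\lessapprox b(L)/b(\delta)\qquad\text{for all dyadic }\delta\in[Z^2,L].\tag{6}
$$

*Step 3: Counting sites.* Apply Step 1 with $P=\max\{P(\delta),\,b(L)/b(\delta)\}$. Since $b(\delta)\eta^q\le1$, Lemma 2 and (6) give
$$
|S|\lessapprox\frac{b(L)}{b(\delta)}\Big(1+b(\delta)\,w(\delta,P)^q\Big).\tag{7}
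$$

If $L\ge Z^{4d}$, take $\delta$ from Lemma 1(c), rounded down to a dyadic number. Then $V\le b(L)/b(\delta)\le2V$. In particular $P\ge V$, so $w(\delta,P)\le(\delta/V)^{2-1/p}$, and (4) gives $b(\delta)w(\delta,P)^q\le1$.

If $L<Z^{4d}$, take $\delta=\max\{V,Z^2\}$, rounded down to a dyadic number. Then $b(L)/b(\delta)=L/\delta\le2V$, and $P\ge L/\delta$ gives $w(\delta,P)\le\delta^2/L$. The quantity $b(\delta)(\delta^2/L)^q$ is at most $VZ^{-2d}\le1$ when $V\ge Z^2$. Otherwise it equals $(Z^2/L)^q\le1$.

In both cases, (7) gives $|S|\lessapprox V$. ∎

**The batch.** Let $\varepsilon=Z^{-A}$, where the constant $A$ is large enough that $A(1-1/p)\ge4$ and $3\varepsilon\le\eta$. Replace each site $\mathbf z$ by the cluster
$$
\mathbf z+\varepsilon\,(i/Z,\ i^2/Z^2,\ 0,\dots,0),\qquad i=1,\dots,Z .
$$
Almost surely all these points are distinct, so we may assume this of our outcome. By Lemma 1(a) and (b), their number is
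$$
K_Z=Z\,n(H)\asymp H^{1/(2\kappa)} .
$$
Say that a path *collects* a point if it comes within $\rho=\varepsilon Z^{-4}$ of it. It then comes within $3\varepsilon\le\eta$ of the corresponding site.

A pass at speed $V\ge Z$ collects at most two points of any cluster. Indeed, by (5), its part within $3\varepsilon$ of the site lies within
$$
C(\varepsilon/V)^{2-1/p}V^{1/p}\le C\varepsilon Z^{-4}
$$
of a line. Three collected points would thus span a triangle of area at most $C\varepsilon^2Z^{-4}$. Any three points of a cluster span a triangle of area at least $\varepsilon^2Z^{-3}$, which is a contradiction for large $Z$.

**Arbitrary paths.** Let $\mathbf u$ be an admissible path of duration $T$ that collects all the points. Define $\omega(I)=\int_I(1+|\mathbf u''|^p)$ if $p<\infty$, and $\omega(I)=|I|$ if $p=\infty$. Then
$$
\omega([0,T])\le2T,\qquad\int_I|\mathbf u''|\le\omega(I).
$$

Partition $[0,T]$ from left to right. At the current time $t$, put $V=\max\{Z,|\mathbf u'(t)|\}$ and take the next interval $I$ with $\omega(I)=V/2$. The last interval may be shorter. There are two cases.

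- If $|\mathbf u'(t)|\ge Z$, the piece is a pass at speed $V$. By Lemma 3, it collects $\lessapprox\min\{V,\sqrt H\}$ points.
- Otherwise, the piece has length at most $Z^2$. Each $Z^2$-cube contains at most one site, so the piece collects at most $CZ=C\min\{V,\sqrt H\}$ points.

The values of $V$ for all pieces except the last sum to at most $4T$. Hence $K_Z\lessapprox T+\sqrt H$. Since $1/\kappa>3$, we have $K_Z\ge cH^{3/2}$, and so $K_Z\lessapprox T$.

Now divide all coordinates by $2H$ to obtain a batch in $[0,1]^d$. Suppose that $\mathbf u_e$ passes within $\rho/(2H)\ge K_Z^{-C}$ of all its points, and that $\|\mathbf u_e''\|_p\le E$ with $E>0$. For $T=\sqrt{2HE}$, the path $2H\mathbf u_e(t/T)$ is admissible and collects every point. Therefore
$$
K_Z^{2\theta}\asymp K_Z^2/H\lessapprox E .
$$

Finally, $K_{2Z}\asymp K_Z$. For a general $K$, take the largest $Z$ with $K_Z\le K$ and add arbitrary points to the batch. ∎

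## Appendix C. Proof of Theorem 2

**Lemma 4.** *Let $Z^2\ge4$ and $L>Z^{4d}$ be dyadic. Let $Y$ be a finite subset of an $L$-cube $Q$ with $|Y|\ge ZL^qb(L)$. Suppose that every $\ell$-cube with $Z^2\le\ell<L$ contains at most $Z\ell^qb(\ell)$ points of $Y$.*

*Then, for some $m\ge1$, there is a trip of duration at most $Cm$ that starts and ends at the center of $Q$ and visits at least $m$ points of $Y$. It stays within $CL$ of $Q$ and has speed at most $C\sqrt L$.*

*Proof.* Take $\delta$ and $w$ from Lemma 1(c). For a unit vector $\mathbf e$, let $\pi$ be the orthogonal projection onto $\mathbf e^\perp$. Say that distinct $\mathbf y,\mathbf y'\in Y$ *conflict* if
$$
|\mathbf y-\mathbf y'|\le2\delta\quad\text{and}\quad|\pi(\mathbf y-\mathbf y')|\le w .
$$
For a uniformly random $\mathbf e$, the second condition has probability at most $C(w/|\mathbf y-\mathbf y'|)^q$.

Fix $\mathbf y$. At most $CZ$ points of $Y$ lie within distance $Z^2$ of it. Divide the others into dyadic shells, noting that $4\delta<L$. By Lemma 1(a) and (4), the expected number of points that conflict with $\mathbf y$ is at most
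$$
CZ+C\sum_{\substack{\ell\text{ dyadic}\\Z^2<\ell<4\delta}}\Big(\frac w\ell\Big)^qZ\ell^qb(\ell)\ \le\ CZ\big(1+w^qb(\delta)\big)\ \le\ CZ .
$$
Fix a direction for which the conflict graph has average degree at most $CZ$. By Turán's theorem, a graph with $n$ vertices and average degree $\Delta$ has an independent set of size at least $n/(\Delta+1)$. We obtain a conflict-free set $Y'\subset Y$ with
$$
m:=|Y'|\ \ge\ cL^qb(L)=c\sqrt L\,(L/w)^q,\tag{8}
$$
where the equality is (4).

Partition $\pi(Q)$ into at most $C(L/w)^q$ cells of diameter at most $w$. Through each cell, take a line parallel to $\mathbf e$. Starting from the center of $Q$, move to this line, accelerate to speed $\sqrt L$, and cross the full extent of $Q$ in the direction $\mathbf e$ at that speed, with a margin $L$ at both ends. Then stop and return to the center. With acceleration at most $1$, this takes time at most $C\sqrt L$ per cell. By (8), the total time is at most $Cm$.

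Two points of $Y'$ over the same cell are more than $2\delta$ apart. Their $\mathbf e$-coordinates thus differ by at least $2\delta-w\ge\delta$. Hence the times $t_{\mathbf y}$ at which the crossing reaches these coordinates are separated by at least $\tau=\delta/\sqrt L$.

Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$. For each $\mathbf y\in Y'$, add the detour
$$
\mathbf v_{\mathbf y}\,\varphi\big((t-t_{\mathbf y})/\tau\big),
$$
where $\mathbf v_{\mathbf y}$ is the offset of $\mathbf y$ from its line, so that $|\mathbf v_{\mathbf y}|\le w$. The detours have disjoint supports. Each has speed at most $Cw/\tau\le C\sqrt L$, and its second derivative has $L^p$ norm at most $Cw\tau^{1/p-2}=C$.

The resulting path visits $Y'$ and satisfies $\|\mathbf u''\|_p\le Cm^{1/p}$. Wait at the end, if necessary, until its duration is at least $m$. Slowing it down by a constant factor then makes it admissible. ∎

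**One round.** Consider a round of Section III-B on a set $X\subset[0,H)^d$ of $k$ points. Entering and leaving a rich $\ell$-cube $Q$ takes time at most $C\sqrt\ell\le C|X\cap Q|$. The backbone therefore takes time at most $Ck\log H$, including the individual visits in rich $4$-cubes.

Fix a group $X_Z$. A $Z^2$-cube that meets $X_Z$ is not rich but has a rich parent, so it contains fewer than $Z$ points. For dyadic $\ell\in[Z^2,Z^{4d}]$, every $\ell$-cube thus contains at most
$$
Z(\ell/Z^2)^d=Z\ell^qb(\ell)
$$
points of $X_Z$.

By induction on $L$, the hypotheses of Lemma 4 hold for the remaining points whenever a sweep is called. After scale $L$ has been processed, the bound $Z\ell^qb(\ell)$ holds at all scales up to $L$. Every swept cube is rich, because it meets $X_Z$ and has side greater than $Z^2$. Its sweeps can therefore be inserted into the backbone. Each point is removed only once, so all sweeps, over all groups, take time at most $Ck$.

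By Lemma 1(b), at most $ZH^qb_Z(H)\le H^{1/(2\kappa)}$ points of each group remain. There are at most $\log H$ groups.

**Iteration.** Suppose that $k$ inputs remain in $[0,1]^d$, where $k$ exceeds a sufficiently large constant. Let $H$ be the largest dyadic number not exceeding $(k/(2\log k))^{2\kappa}$. Then $4\le H\le k$. Dilate the inputs by $H/2$ and run one round. It leaves at most $(\log H)H^{1/(2\kappa)}\le k/2$ inputs.

After the dilation is undone, the round is a trip that starts and ends at $(1,\dots,1)$. Its position and speed are bounded by $C$, and its duration is at most
$$
\frac{Ck\log H}{\sqrt H}\le Ck^\theta(\log k)^2 .
$$
Repeat until a bounded number of inputs remain, and visit those individually. The durations sum to $T\le CT_K$. The encoder $\mathbf u_e(t)=\mathbf u(Tt)$ satisfies the three stated bounds. The formula for $E_{d,p}(K)$ follows together with Theorem 1. ∎

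## Appendix D. Proof of Theorem 3

Fix an ordering, and label the inputs so that $\mathbf u_e(\alpha_k)=\mathbf x_k$. For $2\le k\le K-1$, let $J_k=[\alpha_{k-1},\alpha_{k+1}]$ and
$$
\mathbf v_k=\mathbf x_{k+1}-\mathbf x_k-\frac{\alpha_{k+1}-\alpha_k}{\alpha_k-\alpha_{k-1}}(\mathbf x_k-\mathbf x_{k-1}).
$$
This is $\alpha_{k+1}-\alpha_k$ times the difference of two averages of $\mathbf u_e'$ over subintervals of $J_k$. Hence $|\mathbf v_k|\le|J_k|\int_{J_k}|\mathbf u_e''|$, and the Cauchy–Schwarz inequality gives
$$
\sum_k\sqrt{|\mathbf v_k|}\le2\|\mathbf u_e''\|_1^{1/2}\le2\|\mathbf u_e''\|_p^{1/2}.
$$

Given $\mathbf x_1$ and $\mathbf x_2$, the map from $(\mathbf x_3,\dots,\mathbf x_K)$ to $(\mathbf v_2,\dots,\mathbf v_{K-1})$ is triangular with determinant one. For every $a>0$, it follows that
$$
\Pr\Big(\sum_k\sqrt{|\mathbf v_k|}\le a\Big)\le e^K\Big(\int_{\mathbb R^d}e^{-K\sqrt{|\mathbf v|}/a}\,d\mathbf v\Big)^{K-2}=e^K\big(C(a/K)^{2d}\big)^{K-2}.
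$$
Take $a=2\sqrt c\,K^{1-1/(2d)}$ and sum over the at most $K^K$ orderings. The total is at most $K^2e^K(C(4c)^d)^{K-2}$, which tends to zero when $c$ is small. ∎

## Appendix E. Proofs of the Corollaries

**The decoder bound.** Put $g=f\circ\mathbf u_e$ and $h=u_d-g$, and write $\|h\|_N^2=\frac1N\sum_nh(\beta_n)^2$. Comparing the decoder objective at $u_d$ and at $g$ gives
$$
\|h\|_N^2+\lambda\|u_d''\|_2^2\le\frac{4\gamma}N\|h\|_\infty+\lambda\|g''\|_2^2 .
$$
Hence
$$
W:=\|h\|_N^2+\lambda\|h''\|_2^2\le\frac{8\gamma}N\|h\|_\infty+4\lambda\|g''\|_2^2 .
$$

Let $J\subset\Omega$ be an interval of length $\lambda^{1/4}\ge4/N$. By (5), $h$ is within $\lambda^{3/8}\|h''\|_2$ of an affine function on $J$. The maximum modulus of an affine function on $J$ is at most $C$ times its root mean square over the points $\beta_n\in J$. Thus $\|h\|_\infty^2\le C\lambda^{-1/4}W$. Solving the resulting quadratic inequality gives
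$$
\|h\|_\infty^2\le C\Big(\frac{\gamma^2}{N^2}\lambda^{-1/2}+\lambda^{3/4}\|g''\|_2^2\Big).
$$
Since $f$ is $1$-Lipschitz, $\mathcal R\le C\,\mathcal U$.

**Corollary 1.** The proposed encoder interpolates the batch and satisfies
$$
\|(f\circ\mathbf u_e)''\|_2\le\|\mathbf u_e'\|_\infty^2+\|\mathbf u_e''\|_2\le CT_K^2 .
$$
The hypothesis of (i) ensures that $(4/N)^4\le\lambda\le1$. Substituting into (1) gives $\mathcal U\le CT_K^{8/5}(\gamma/N)^{6/5}$, which proves (i).

For (ii), let $K^{-C_1}$ be the tolerance in Theorem 1. If some $|\mathbf u_e(\alpha_k)-\mathbf x_k|$ exceeds it, then $\mathcal U\ge K^{-2C_1-1}$. This suffices when $N/\gamma$ is a large enough power of $K$.

Otherwise, $\|\mathbf u_e''\|_2^2\ge K^{4\theta-o(1)}$. Each coordinate $u$ of $\mathbf u_e$ satisfies
$$
\big((\sin u)''\big)^2+\big((\cos u)''\big)^2=(u'')^2+(u')^4 .
$$
Hence one of the $2d$ functions $\sin x_i,\cos x_i\in\mathcal F$ has $G:=\|(f\circ\mathbf u_e)''\|_2^2\ge K^{4\theta-o(1)}$. By the weighted AM–GM inequality, the first two terms of (1) sum to at least $(\gamma/N)^{6/5}G^{2/5}$. ∎

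**Corollary 2.** Take $p=\infty$. The trip of Appendix C is closed and has bounded speed and acceleration, so slowing it by a constant factor makes it feasible for the vehicle. Conversely, a tour of duration $T$ with acceleration at most $a$ gives an interpolating encoder with $\|\mathbf u_e''\|_\infty\le aT^2$. Theorem 1 then gives $T\ge K^{\theta-o(1)}$ on its batch. ∎
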